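\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\mathrm{nnz}}

\renewcommand{\thesection}{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{FrameSketch: Optimal Approximate Matrix Multiplication under Worst-Case Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce FrameSketch, a sketch for blocked approximate matrix multiplication with stragglers. As in the OverSketch algorithm of Gupta, Wang, Courtade and Ramchandran, each output block is the plain sum of any $N$ out of $N+e$ products of $b\times b$ matrices. OverSketch uses sketch dimension $d=Nb=2/(\epsilon\theta)$ to get squared Frobenius error $\epsilon\|A\|_F^2\|B\|_F^2$ with probability $1-\theta$, for one fixed straggler pattern. For moderately large $b$, FrameSketch gets this error for all patterns at once with $d=(1+o(1))\max\{1/4,\,e/(N+e)\}/\epsilon$. This is optimal, including the constant, when $e\le N/3$ or $N\to\infty$. FrameSketch depends on the data, and we show that this is necessary. For OverSketch itself, we prove a spectral-norm guarantee at the optimal sketch dimension that allows different output blocks to lose different workers.
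\end{abstract}

\begin{IEEEkeywords}
straggler mitigation, approximate matrix multiplication, sketching, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Large matrix products are often computed on serverless platforms, by thousands of small workers that exchange data only through cloud storage. A few of these workers, the stragglers, finish much later than the others and determine the running time.

Gupta, Wang, Courtade and Ramchandran \cite{oversketch} showed that stragglers can simply be ignored when an approximate product is enough. Their algorithm, OverSketch, compresses $A$ and $B$ with $N+e$ independent Count-sketches of width $b$. It assigns $N+e$ workers to each $b\times b$ output block and adds the first $N$ results, with no decoding. Their main theorem states that if $d=Nb\ge 2/(\epsilon\theta)$, then with probability at least $1-\theta$ the output $\hat C$ satisfies
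\begin{equation}\label{eq:goal}
\|AB-\hat C\|_F^2\le\epsilon\|A\|_F^2\|B\|_F^2 .
\end{equation}
The theorem leaves three questions open.
\begin{itemize}
\item The number of workers is proportional to $d+eb$. What is the smallest possible $d$, and how does it depend on the fraction of stragglers?
\item The proof fixes the stragglers before the sketch is drawn. Can one sketch be accurate for every choice of stragglers, as an erasure code is?
\item Second-order optimization needs spectral-norm bounds. When different blocks lose different workers, the output no longer comes from a single sketch matrix, so subspace embedding theorems do not apply. Do their conclusions still hold?
\end{itemize}

\subsection{Main Contributions}

Let $q=e/(N+e)$ be the fraction of ignored workers, and let $\gamma>0$ be small.
\begin{enumerate}
\item We give a new sketch, FrameSketch, which leaves the workers and the reduction of OverSketch unchanged. Under a lower bound on $b$, it achieves \eqref{eq:goal} for all straggler patterns simultaneously with $d=(1+\gamma)\max\{1/4,q\}/\epsilon$ (Theorem~\ref{thm:main}). For $q\le1/4$, this improves on \cite{oversketch} by a factor close to $8/\theta$. A faster variant has $d=O(1/\epsilon)$ (Theorem~\ref{thm:fast}).
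\item We prove matching lower bounds (Theorem~\ref{thm:lower}). Thus worst-case stragglers do not raise the optimal $d$ until they exceed a quarter of the workers. We also show that for $e\le N$, every data-oblivious sketch has worst-case error $\epsilon=\Omega(q^2/b)$, however large $d$ is.
\item For OverSketch itself and any fixed pattern, we prove a spectral-norm bound at the optimal sketch dimension, and a Frobenius bound with exponentially small failure probability (Theorem~\ref{thm:over}).
\end{enumerate}

\subsection{Related Work}

The OverSketch matrix is the block construction of Kane and Nelson \cite{kn}. Their moment bounds give \eqref{eq:goal} for a fixed pattern with $d=O(\epsilon^{-1}\log(1/\theta))$, once $N=\Omega(\epsilon^{-1/2}\log(1/\theta))$. This order is optimal for estimates $ASS^TB$ with $S$ independent of the data \cite{jw}. Sarl\'os \cite{sarlos} obtained $d=O(1/\epsilon)$ without stragglers by testing several sketches and keeping the best. We use his idea as a first step.

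Heidary \cite{heidary} recently proved that stacked Count-sketches are subspace embeddings with the parameters conjectured by Nelson and Nguyen. Cohen, Nelson and Woodruff \cite{cnw} showed how such moment bounds yield spectral-norm matrix multiplication in terms of stable rank. These results, like the analysis of OverSketched Newton \cite{newton}, use one sketch matrix for the whole output. Theorem~\ref{thm:over} follows Heidary's method of bounding multiplication operators on functions of low degree (see also \cite{fock}). Its new ingredient is a row-by-row estimate that tolerates an arbitrary pattern.

Coding gives worst-case straggler tolerance at the price of a decoding phase. Examples are MatDot codes \cite{matdot} and CodedSketch \cite{codedsketch}; see \cite{survey} for a survey. Approximate MatDot codes \cite{jeong}, applied to a truncated SVD of the product, would also reach $d\approx1/(4\epsilon)$. They decode by interpolation at nearly coincident points, whose cost in precision is analyzed in \cite{precision}. Our upper and lower bounds concern reduction by plain summation.

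Several ingredients of FrameSketch are known. Without stragglers, the constant $1/4$ is that of the sharp Stechkin inequality \cite{fr}. Keeping the leading singular directions exactly and randomizing the rest appears in unbiased low-rank approximation \cite{benzing,barnes} and in trace estimation \cite{hutch}. Spreading a signal over subspaces to survive erasures is the idea of fusion frames \cite{fusion}.

\section{Preliminaries}\label{sec:prelim}

Let $A\in\R^{m\times n}$ and $B\in\R^{n\times l}$ be nonzero, and let the block size $b$ divide $m$ and $l$. Fix integers $N\ge1$ and $e\ge0$, and put
\[
M=N+e,\qquad d=Nb,\qquad z=Mb,\qquad q=e/M .
\]
A \emph{sketch} consists of matrices $\tilde A_k\in\R^{m\times b}$ and $\tilde B_k\in\R^{b\times l}$ for $k\in[M]$, together with partitions $(I_i)$ of $[m]$ and $(J_j)$ of $[l]$ into sets of size $b$. It may be random and may depend on both inputs. Worker $(i,j,k)$ multiplies $\tilde A_k(I_i,:)$ by $\tilde B_k(:,J_j)$. A \emph{pattern} $\cT=(T_{ij})$ gives, for each output block, the set $T_{ij}\subseteq[M]$ of the $N$ workers that finish first. The output is
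\begin{equation}\label{eq:output}
\hat C_{\cT}(I_i,J_j)=\sum_{k\in T_{ij}}\tilde A_k(I_i,:)\,\tilde B_k(:,J_j).
\end{equation}

A sketch is \emph{oblivious} if $\tilde A_k=AL_k$ and $\tilde B_k=R_kB$, where the joint law of the $L_k,R_k$ does not depend on the input. A Count-sketch of width $b$ is an $n\times b$ matrix whose rows are independent and uniform on the $2b$ signed coordinate vectors. OverSketch is the oblivious sketch with $L_k=R_k^T=S_k/\sqrt N$, where $S_1,\dots,S_M$ are independent Count-sketches.

\begin{definition}
A sketching scheme is \emph{$(\epsilon,\theta)$ accurate} if, for every input and every fixed $\cT$, the output $\hat C_{\cT}$ satisfies \eqref{eq:goal} with probability at least $1-\theta$. It is \emph{uniformly $(\epsilon,\theta)$ accurate} if, for every input, with probability at least $1-\theta$ the bound \eqref{eq:goal} holds for all $\cT$ simultaneously.
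\end{definition}

The first notion is the one established in \cite{oversketch}. The second allows the stragglers to depend on the data and on the sketch.

We write $\|\cdot\|_2$ for the spectral norm, $\lesssim$ for inequality up to an absolute constant, and $\nnz$ for $n$ plus the number of nonzero entries of $A$ and $B$. Running times count arithmetic operations, with the SVD charged at its usual cubic cost. In the upper bounds $0<\theta\le1/2$, and
\[
\Lambda=\ln(8ml/\theta),\qquad \Lambda_e=\Lambda+\ln\binom Me .
\]

\section{Dimension Analysis: Oblivious and Arbitrary Sketches}

We begin with the limits of the reduction rule \eqref{eq:output}.

\begin{theorem}\label{thm:lower}
Let $m,n,l\ge2d$ and $\theta<1$.
\begin{itemize}
\item[(a)] Every $(\epsilon,\theta)$ accurate scheme has $\epsilon\ge1/(4d)$.
\item[(b)] Every uniformly $(\epsilon,\theta)$ accurate scheme has $\epsilon\ge(1-3/\sqrt N)\,q/d$.
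\item[(c)] Let $e\le N$. Every uniformly $(\epsilon,\theta)$ accurate scheme has $\epsilon\ge(e/N)^2/(14400\,b^3)$. If the scheme is oblivious and $\theta<1/36$, then $\epsilon\ge(e/N)^2/(3600\,b)$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{table}[h]
\caption{Sketch dimension for the guarantee \eqref{eq:goal}. Side conditions on $N$ and $b$ are stated in the text.}
\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
Result & Dimension $d$ & Stragglers\\
\midrule
OverSketch \cite{oversketch} & $2/(\epsilon\theta)$ & one fixed pattern\\
Same sketch, analysis of \cite{kn} & $O(\epsilon^{-1}\log(1/\theta))$ & one fixed pattern\\
Best of several sketches \cite{sarlos} & $O(1/\epsilon)$ & none\\
FrameSketch (Theorem~\ref{thm:main}) & $(1+\gamma)\max\{1/4,\,q\}/\epsilon$ & all patterns\\
Lower bound (Theorem~\ref{thm:lower}) & $\max\{1/4,\,(1-3/\sqrt N)q\}/\epsilon$ & all patterns\\
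\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares these limits with the upper bounds. Suppose that $e/N\in(0,1]$ is fixed. By part (c), the worst-case error of OverSketch does not tend to zero as workers are added, and it exceeds $1/d$ by a factor $\Omega(N)$. An optimal sketch must therefore look at the data. Part (c) also shows that uniform error $O(1/d)$ requires $b\gtrsim\sqrt N$ for any sketch.

\section{FrameSketch: Blocked Multiplication for All Straggler Patterns}

\textbf{Idea of the construction}: The error has two sources. Singular values of $AB$ that do not fit in the sketch cause bias, and missing workers cause variance. Shrinking the singular values by the right amount balances the two and gives $\max\{1/4,q\}/d$ on average. To pass from the average to the worst case, every block must concentrate well enough for a union bound over its $\binom Me$ sets of stragglers. This requires the blocks to have large stable rank. We arrange it by giving the leading singular directions to all workers, and by grouping rows so that a typical block has no dominant direction.

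\subsection{FrameSketch: The Algorithm}

The \emph{balanced partition} of the rows of an $m$-row matrix is defined as follows. Sort the rows by decreasing norm. The first $b$ rows form class $0$, which is one block. For $t\ge1$, class $t$ consists of the rows in positions $2^{t-1}b+1,\dots,\min\{2^tb,m\}$; write its size as $k_tb$. Split class $t$ into $b$ groups of $k_t$ rows. Deal each group to $k_t$ blocks by an independent, uniformly random bijection, so that each block receives one row from each group. Columns are partitioned in the same way.

Algorithm~\ref{alg:frame} builds the sketch. By scaling, we assume $\|A\|_F=\|B\|_F=1$.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\Input{$A,B$ of unit Frobenius norm, and parameters $b,N,e,\gamma,\theta$}
\KwResult{A sketch, to be multiplied and reduced as in \eqref{eq:output}}
\textbf{Compression}: Apply Lemma~\ref{lem:compress} with $\delta=\gamma/(20\sqrt d)$ to get $A_0,B_0$\\
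\textbf{Decomposition}: Compute the SVD of $A_0B_0$ from its factors. Project the vector of singular values onto $\{\sigma\ge0:\sum_i\sigma_i\le1\}$. This gives $\bar C=\sum_i\sigma_iu_iv_i^T$ with $\sigma_1\ge\sigma_2\ge\cdots$, padded with zero terms as needed\\
\textbf{Replication}: Let $h=\lceil\gamma b/20\rceil$, and factor $H=\sum_{i\le h}\sigma_iu_iv_i^T$ as $H_LH_R$ with inner dimension $h$. Put $b'=b-h$, $d'=Nb'$, $z'=Mb'$ and $s_i=\sigma_{h+i}$\\
\textbf{Shrinkage}: Solve $\sum_{i\le z'}(s_i-qt)_+=d't$ for $t\ge0$, and put $y_i=(s_i-qt)_+$ for $i\le z'$. Let $\bar A\in\R^{m\times z'}$ have columns $\sqrt{y_i}\,u_{h+i}$, and let $\bar B\in\R^{z'\times l}$ have rows $\sqrt{y_i}\,v_{h+i}^T$\\
\textbf{Partitioning}: Take balanced partitions of the rows of $\bar A$ and of the columns of $\bar B$\\
\textbf{Spreading}: Draw $O=(O_1,\dots,O_M)$ uniformly from $SO(z')$, with $O_k\in\R^{z'\times b'}$. Output
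$\tilde A_k=\frac1N\begin{pmatrix}H_L& M\bar AO_k\end{pmatrix}$ and $\tilde B_k=\begin{pmatrix}H_R\\ O_k^T\bar B\end{pmatrix}$
\caption{FrameSketch}
\label{alg:frame}
\end{algorithm}

The equation in the shrinkage step has a unique solution, since its left side is continuous, nonnegative and nonincreasing in $t$. Each worker contributes its block of $H/N$, so any $N$ workers reproduce that block of $H$ exactly.

\subsection{FrameSketch: Approximation guarantees}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that the following holds. Let $0<\gamma\le1$ and
\begin{equation}\label{eq:bcond}
b\ge c_0\,\gamma^{-2}\Lambda\sqrt{\Lambda_eM/N}.
\end{equation}
With probability at least $1-\theta$, the sketch of Algorithm~\ref{alg:frame} satisfies
\[
\max_{\cT}\|AB-\hat C_{\cT}\|_F^2\le\frac{1+\gamma}{d}\,\max\Big\{\frac14,\ \frac{e}{N+e}\Big\}\,\|A\|_F^2\|B\|_F^2 .
\]
In particular, for $e\le N/3$ it is uniformly $(\epsilon,\theta)$ accurate whenever $d\ge(1+\gamma)/(4\epsilon)$. The sketch is computed in time $O\big((\nnz+(m+l+z)z^2\gamma^{-4})\log(1/\theta)\big)$.
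\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

For $e\le N$ we have $\Lambda_e\le\Lambda+2N$. Condition \eqref{eq:bcond} then asks for $b\gtrsim\sqrt N$, up to factors depending on $\gamma$ and $\Lambda$. By Theorem~\ref{thm:lower}(c), this is necessary when $e$ is proportional to $N$.

The workers perform $\Theta(mlz)$ operations in total. The second term in the sketching time is negligible in comparison when $\min\{m,l\}\gg z\gamma^{-4}\log(1/\theta)$. For other shapes, we can give up the sharp constant and avoid the full SVD.

\begin{theorem}\label{thm:fast}
Let $e\le N$ and $b\ge N\Lambda^4$. There is a scheme that is uniformly $(\epsilon,\theta)$ accurate with $\epsilon=O(1/d)$, and whose sketch is computed in time $O(\nnz\log(1/\theta)+(m+l)db)$. Sketching and multiplication together take time $O(\nnz\log(1/\theta)+mld)$.
\end{theorem}
\begin{proof}
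The proof is in Appendix~\ref{app:fast} and uses Theorem~\ref{thm:over} below.
\end{proof}

Both theorems concern stragglers in the multiplication phase. They assume that the sketch itself is computed in full.

\section{OverSketch: Spectral Guarantees for a Fixed Pattern}

When the stragglers are independent of the sketch, the original algorithm is more accurate than its analysis in \cite{oversketch} shows.

\begin{theorem}\label{thm:over}
Let $\hat C$ be the output of OverSketch for a fixed pattern. More generally, let $m,l$ be arbitrary, and let each entry of $\hat C$ use its own fixed set of $N$ out of the $M$ Count-sketches. Let $r$ be the larger of the stable ranks $\|A\|_F^2/\|A\|_2^2$ and $\|B\|_F^2/\|B\|_2^2$. Let $p\ge2$ be an integer and $\eta=\sqrt{p/N}$. With probability at least $1-r\exp(-p)$,
\begin{equation}\label{eq:spec}
\|AB-\hat C\|_2\lesssim\Big(\sqrt{\frac{r+p}{d}}+\frac{r+p}{d}+\frac pN\Big)\|A\|_2\|B\|_2 .
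\end{equation}
With probability at least $1-\exp(-p)$,
\begin{equation}\label{eq:frob}
\|AB-\hat C\|_F\lesssim\frac{(\|A\|_F+\eta\|A\|_2)(\|B\|_F+\eta\|B\|_2)}{\sqrt d}+\Big(\sqrt{\frac pd}+\frac pN\Big)\|A\|_2\|B\|_2 .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:over}.
\end{proof}

For $\epsilon\le1$, the bound \eqref{eq:spec} gives $\|AB-\hat C\|_2^2\le\epsilon\|A\|_2^2\|B\|_2^2$ with probability $1-\theta$ using
\[
d=O\big((r+\log(1/\theta))/\epsilon\big),\qquad N=O\big(\log(r/\theta)/\sqrt\epsilon\big).
\]
These are the parameters that Heidary \cite{heidary} obtained for subspaces without stragglers. For large $n$, the order of $d$ is optimal already in that case \cite{nn}. Neither parameter depends on $e$ or on the number of output blocks.

\section{Conclusion}

We determined the sketch dimension needed for decoding-free approximate multiplication under worst-case stragglers. For large blocks it is $(1+o(1))/(4\epsilon)$ when at most a quarter of the workers of each block are ignored. Beyond that point it is $(1+o(1))q/\epsilon$ as $N\to\infty$. We also showed that OverSketch keeps the optimal spectral-norm guarantee under any fixed pattern. The exact constant for small $N$ and $q>1/4$ remains open. Our results are theoretical: we have not optimized $c_0$ or tested FrameSketch on a cloud platform.

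\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Part (c) rests on one lemma.

\begin{lemma}\label{lem:attack}
Let $1\le e\le N$, and let $G_1,\dots,G_M$ be $2b\times2b$ matrices of rank at most $b$. Let $x,y$ be independent and uniform on $\{\pm1\}^{2b}$. With probability at least $1/36$, some $T\subseteq[M]$ of size $N$ satisfies
$|x^T(\sum_{k\in T}G_k-I)y|\ge e\sqrt b/(30N)$.
\end{lemma}
\begin{proof}
Put $E_k=G_k-I/N$, $t_k=x^TE_ky$ and $\Delta=\max_{|T|=N}|\sum_{k\in T}t_k|$. Let $\bar t$ be the mean of the $t_k$, and let $P=\frac12\sum_k|t_k-\bar t|$. Averaging over $T$ gives $N|\bar t|\le\Delta$.

At least $M/2\ge e$ of the numbers $t_k-\bar t$ are nonnegative, or at least that many are nonpositive. By symmetry, assume the former. Then the $e$ largest of these $M$ numbers sum to at least $eP/M$, and the $e$ smallest sum to at most $0$. Comparing the complements of these two sets gives $2\Delta\ge eP/M$. Hence
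\[
V:=\sum_k|t_k|\le2P+M|\bar t|\le5M\Delta/e .
\]
We have $\E t_k^2=\|E_k\|_F^2$ and $\E t_k^4\le9\|E_k\|_F^4$, so H\"older's inequality gives $\E|t_k|\ge\|E_k\|_F/3$. With $\Sigma=\sum_k\|E_k\|_F$, it follows that $\E V\ge\Sigma/3$ and $\E V^2\le\Sigma^2$. By the Paley--Zygmund inequality, $V\ge\Sigma/6$ with probability at least $1/36$. Finally, $\Sigma\ge M\sqrt b/N$, because each $G_k$ has a kernel of dimension at least $b$.
\end{proof}

We use only patterns in which every $T_{ij}$ is the same set $T$. The output is then $\sum_{k\in T}\tilde A_k\tilde B_k$, whatever the partitions are. Except in the oblivious case, let $A$ and $B$ be $I_r$ padded with zeros, so that $\|A\|_F^2\|B\|_F^2=r^2$. Fix any outcome of the sketch. Let $Z_k$ be the leading $r\times r$ submatrix of $\tilde A_k\tilde B_k$, which has rank at most $b$.

\emph{Part (a).} Take $r=2d$. The output has rank at most $d$, so its squared error is at least $d=r^2/(4d)$.

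\emph{Part (b).} We may assume $e\ge1$. Let $T$ be a uniformly random set of size $N$, and put
\[
Y=\frac NM\sum_kZ_k,\qquad \omega=\frac{e}{N(M-1)}\in\Big[\frac qN,\frac1N\Big].
\]
The variance formula for sampling without replacement gives
\[
\E_T\Big\|I-\sum_{k\in T}Z_k\Big\|_F^2=\|I-Y\|_F^2+\omega\Big(\frac1M\sum_k\|NZ_k\|_F^2-\|Y\|_F^2\Big).
\]
The rank bound gives $\|NZ_k\|_F^2\ge(\tr NZ_k)^2/b$, so the average of these terms is at least $(\tr Y)^2/b$. Also $\|Y\|_F^2\ge(\tr Y)^2/r$, and $\|Y\|_F^2$ has total coefficient $1-\omega\ge0$. Write $\tr Y=\tau r$ and $r=(1+a)b$. The expectation is then at least
\[
r\big(1-2\tau+(1+\omega a)\tau^2\big)\ge\frac{r\omega a}{1+\omega a}=r^2\,\frac{\omega}{b}\,\frac1{(1+1/a)(1+\omega a)} .
\]
Take $a=\lceil\sqrt N\rceil$. Then $r\le2d$, $1/a\le1/\sqrt N$ and $\omega a\le2/\sqrt N$. So some $T$ has squared error at least $r^2(1-3/\sqrt N)q/d$.

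\emph{Part (c).} Again assume $e\ge1$. Take $r=2b$ and apply Lemma~\ref{lem:attack} to the $Z_k$. Since $\|x\|\|y\|=2b$, some $T$ has Frobenius error at least $e/(60N\sqrt b)$. Squaring and dividing by $r^2$ gives the first bound.

For an oblivious scheme, let $G_k$ be the leading $2b\times2b$ submatrix of $L_kR_k$. By the lemma and averaging, there is a fixed pair $x,y$ for which the conclusion of the lemma holds with probability at least $1/36$ over the sketch. Let $A$ be $x^T$ and $B$ be $y$, both padded with zeros. Then $\|A\|_F^2\|B\|_F^2=4b^2$, and the second bound follows. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two standard inequalities.
\begin{itemize}
\item \emph{Matrix Chernoff} \cite{tropp}. Let $W$ be a sum of independent positive semidefinite $w\times w$ matrices, each of norm at most $\nu$. Then $\Prob(\|W\|_2>2\|\E W\|_2+\nu u)\le w\exp(-u)$ for $u>0$.
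\item \emph{Concentration on $SO(w)$} \cite[Ch.~5]{meckes}. Let $w\ge3$, let $O$ be uniform on $SO(w)$, and let $\Phi$ be $L$-Lipschitz in the Frobenius norm. Then $\Prob(\Phi(O)>\E\Phi(O)+c_1L\sqrt{u/w})\le\exp(-u)$ for $u>0$, where $c_1$ is an absolute constant.
\end{itemize}
Four lemmas analyze the steps of the algorithm. Throughout, $\|A\|_F=\|B\|_F=1$ and $\kappa=\max\{1/4,q\}$. The first lemma is a version of the selection argument of \cite{sarlos}.

\begin{lemma}\label{lem:compress}
Let $0<\delta\le1$ and $n_0=\lceil48/\delta^2\rceil$. In time $O(\nnz\log(1/\theta)+(m+l)n_0\log^2(1/\theta))$ one can compute $A_0\in\R^{m\times n_0}$ and $B_0\in\R^{n_0\times l}$ such that, with probability at least $1-\theta/4$,
\[
\|AB-A_0B_0\|_F\le\delta,\qquad\|A_0\|_F^2\le6,\qquad\|B_0\|_F^2\le6 .
\]
\end{lemma}
\begin{proof}
A Count-sketch $S$ of width $n_0$ satisfies $\E\|AS\|_F^2=\E\|S^TB\|_F^2=1$ and $\E\|AB-ASS^TB\|_F^2\le2/n_0$ \cite{oversketch}. By Markov's inequality, with probability at least $1/2$ the pair $(AS,S^TB)$ meets both norm bounds and has squared error at most $\delta^2/4$. Among $R=\lceil\log_2(8/\theta)\rceil$ independent pairs, one does so except with probability $\theta/8$.

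Let $G\in\R^{l\times t}$ have independent $\mathcal N(0,1/t)$ entries, where $t=\lceil12\ln(16R/\theta)\rceil$. For fixed $X\ne0$, the ratio $\|XG\|_F^2/\|X\|_F^2$ is a convex combination of $\chi_t^2/t$ variables. By Jensen's inequality and the Chernoff bound, it lies in $[1/2,2]$ except with probability $2\exp(-t/12)$. This holds for all $R$ error matrices except with probability $\theta/8$.

Among the pairs that meet the norm bounds, return the one that minimizes $\|A(BG)-A_0(B_0G)\|_F$, or any pair if there is none. On the two events above, its squared error is at most $4\cdot\delta^2/4$.
\end{proof}

\begin{lemma}\label{lem:shrink}
In Algorithm~\ref{alg:frame}, put $y_i=0$ for $i>z'$ and $Y=\sum_iy_i$. Then
\[
\sum_i(s_i-y_i)^2+\frac q{d'}Y^2\le\frac\kappa{d'} .
\]
\end{lemma}
\begin{proof}
We have $\sum_is_i\le1$ and $Y=d't\le1$, so the second term equals $qtY$.

Suppose first that $s_{z'+1}\le qt$. Then $0\le s_i-y_i\le qt$ for all $i$, and $\sum_i(s_i-y_i)\le1-Y$. The left side is at most $qt(1-Y)+qtY=qt\le q/d'$.

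Otherwise $s_i-y_i=qt$ for all $i\le z'$. Since $d'=(1-q)z'$, we get $\sum_{i\le z'}s_i=d't+qz't=z't$. Hence $s_i\le t$ for $i>z'$, and $\sum_{i>z'}s_i\le1-z't$. The left side is at most
\[
z'q^2t^2+t(1-z't)+qd't^2=t-d't^2\le\frac1{4d'} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:partition}
Let $G_i$ be the blocks in the balanced partition of a matrix $G$ with $m$ rows. With probability at least $1-\theta/8$,
\[
\sum_i\|G_i\|_2^2\le4\Lambda\big(\|G\|_2^2+\|G\|_F^2/b\big).
\]
The same holds for the columns of a matrix with $l$ columns.
\end{lemma}
\begin{proof}
Let $\nu_t$ be the largest squared row norm in class $t\ge1$. For a block of this class, $G_i^TG_i$ is a sum of $b$ independent positive semidefinite matrices of norm at most $\nu_t$, and $\E G_i^TG_i\preceq G^TG/k_t$. These matrices act on the row space of $G$, which has dimension at most $m$. Apply matrix Chernoff with $u=2\Lambda$. Except with probability $m^2\exp(-2\Lambda)\le\theta/8$, all such blocks satisfy
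\[
\|G_i\|_2^2\le2\|G\|_2^2/k_t+2\Lambda\nu_t .
\]
Class $t-1$ has at least $k_tb/2$ rows, each of squared norm at least $\nu_t$. So $\sum_tk_t\nu_t\le2\|G\|_F^2/b$. There are at most $1+\log_2m$ classes with $t\ge1$, and class $0$ contributes at most $\|G\|_2^2$. The total is at most $(3+2\log_2m)\|G\|_2^2+4\Lambda\|G\|_F^2/b$, and $3+2\log_2m\le4\Lambda$.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $z'\ge2$, and let $\Pi$ be the orthogonal projection onto a uniformly random $d'$-dimensional subspace of $\R^{z'}$. Put $\rho=d'/z'=1-q$. Then $\E\Pi=\rho I$, and for all $u,v\in\R^{z'}$,
\[
\operatorname{Var}(\rho^{-1}u^T\Pi v)\le\frac q{d'}\big(\|u\|^2\|v\|^2+(u^Tv)^2\big).
\]
\end{lemma}
\begin{proof}
The mean follows from rotation invariance, and the case $q=0$ is trivial. Otherwise $\Pi_{11}$ has the Beta$(d'/2,(z'-d')/2)$ law, with variance $2\rho q/(z'+2)$. Since $\sum_{j\ne1}\Pi_{1j}^2=\Pi_{11}-\Pi_{11}^2$,
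\[
\E\Pi_{12}^2=\frac{\rho qz'}{(z'-1)(z'+2)}\le\frac{\rho q}{z'} .
\]
Reflecting the second coordinate shows that $\Pi_{12}$ is centered and uncorrelated with $\Pi_{11}$. If $u,v$ are unit vectors at angle $\varphi$, then $u^T\Pi v$ has the law of $\Pi_{11}\cos\varphi+\Pi_{12}\sin\varphi$. Its variance is at most $(\rho q/z')(1+\cos^2\varphi)$. Dividing by $\rho^2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the event of Lemma~\ref{lem:compress}. The matrix $\bar C$ is the Frobenius projection of $A_0B_0$ onto the unit ball of the nuclear norm. This convex set contains $AB$, so $\|AB-\bar C\|_F\le\delta$.

Since $s_1\le1/h$, we have $\|\bar A\|_2^2,\|\bar B\|_2^2\le1/h$. Also $\|\bar A\|_F^2=\|\bar B\|_F^2=Y\le1$ and $\|\bar A\bar B\|_F^2=\sum_iy_i^2\le1/h$. Write $\bar A_i=\bar A(I_i,:)$ and $\bar B_j=\bar B(:,J_j)$. Condition also on the events of Lemma~\ref{lem:partition}, which give
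\begin{equation}\label{eq:tau}
\sum_i\|\bar A_i\|_2^2\le8\Lambda/h,\qquad\sum_j\|\bar B_j\|_2^2\le8\Lambda/h .
\end{equation}
Only $O$ remains random.

Let $R_{ij}$ be the blocks of $R=\bar C-H-\bar A\bar B$, and note that $\|R\|_F^2=\sum_i(s_i-y_i)^2$. For $|T|=N$, the matrix $\Pi_T=\sum_{k\in T}O_kO_k^T$ is distributed as in Lemma~\ref{lem:variance}. If block $(i,j)$ uses the workers in $T$, its distance from the same block of $\bar C$ is
\[
\Phi_{ijT}(O)=\big\|R_{ij}-\bar A_i(\rho^{-1}\Pi_T-I)\bar B_j\big\|_F .
\]
Applying Lemma~\ref{lem:variance} to each entry gives $\E\Phi_{ijT}^2\le\mu_{ij}^2$, where
\[
\mu_{ij}^2=\|R_{ij}\|_F^2+\frac q{d'}\big(\|\bar A_i\|_F^2\|\bar B_j\|_F^2+\|\bar A_i\bar B_j\|_F^2\big).
\]
This does not depend on $T$, and Lemma~\ref{lem:shrink} gives $\sum_{i,j}\mu_{ij}^2\le(\kappa+1/h)/d'$.

The map $O\mapsto\Pi_T$ is $2$-Lipschitz in the Frobenius norm. So $\Phi_{ijT}$ has Lipschitz constant at most $2\rho^{-1}\|\bar A_i\|_2\|\bar B_j\|_2$. Apply concentration with $u=\Lambda_e$, and take a union bound over the at most $ml\binom Me$ triples $(i,j,T)$. Except with probability $\theta/8$, all triples satisfy
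\[
\Phi_{ijT}\le\mu_{ij}+2c_1\|\bar A_i\|_2\|\bar B_j\|_2\sqrt{\Lambda_e/(\rho d')} .
\]
By Minkowski's inequality and \eqref{eq:tau}, every pattern then satisfies
\[
\|AB-\hat C_{\cT}\|_F\le\delta+\frac1{\sqrt{d'}}\Big(\sqrt{\kappa+1/h}+\frac{16c_1\Lambda}{h}\sqrt{\Lambda_e/\rho}\Big).
\]
For large enough $c_0$, condition \eqref{eq:bcond} gives $z'\ge3$, $h\le\gamma b/10$ and $1/h\le\gamma/40$. It also bounds the last term in the parentheses by $\gamma/20$. Since $\kappa\ge1/4$, the right side is at most
\[
\sqrt{\frac\kappa d}\Big(\frac\gamma{10}+\frac{1+3\gamma/20}{\sqrt{1-\gamma/10}}\Big)\le\sqrt{\frac\kappa d}\Big(1+\frac\gamma3\Big)\le\sqrt{\frac{(1+\gamma)\kappa}{d}} .
\]
The failure probabilities add up to less than $\theta$.

For the running time, note that $n_0=O(d/\gamma^2)$ and $\Lambda\le z$. The SVD of $A_0B_0$ costs $O((m+l)n_0^2)$ by QR factorization of the two factors. Sorting costs $O((m+l)\Lambda)$, and drawing and applying $O$ costs $O((m+l+z)z^2)$. Together with Lemma~\ref{lem:compress}, this gives the stated bound.
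\end{proof}

\section{Proof of Theorem \ref{thm:over}}\label{app:over}

In this appendix $\|A\|_2=\|B\|_2=1$, and $i\in[m]$, $j\in[l]$ index entries. Let $x_i$ be the rows of $A$ and $y_j$ the columns of $B$. Put
\[
\zeta=\sqrt{p/d}\le\eta,\qquad\Gamma_A=\sqrt{(\|A\|_F^2+p)/d},\qquad\chi_A=1+\zeta+\eta+\Gamma_A,
\]
and define $\Gamma_B,\chi_B$ in the same way. Let $w_{ijk}\in\{0,1\}$ indicate that entry $(i,j)$ uses $S_k$, so that $\sum_kw_{ijk}=N$. Let $\xi_{ks}\in\R^b$ be row $s$ of $S_k$, with coordinates $\xi_{ksc}$. We index the columns of the sketch by $\alpha=(k,c)$ and write $w_{ij\alpha}=w_{ijk}$.

\emph{Decoupling.} The error $X=\hat C-AB$ has entries
\[
X_{ij}=\frac1N\sum_kw_{ijk}\sum_{s\ne t}A_{is}B_{tj}\langle\xi_{ks},\xi_{kt}\rangle .
\]
Let $\xi'$ be an independent copy of $\xi$, and define
\[
X'_{ij}=\sum_\alpha w_{ij\alpha}L_{i\alpha}L'_{j\alpha},\qquad L_{i\alpha}=\frac1{\sqrt N}\sum_sA_{is}\xi_{ksc},\qquad L'_{j\alpha}=\frac1{\sqrt N}\sum_tB_{tj}\xi'_{ktc}.
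\]
We use the standard decoupling argument \cite[Sec.~6.1]{vershynin}. For a uniformly random $I\subseteq[n]$, let $X_I$ keep the terms of $X$ with $s\in I$ and $t\notin I$. Then $X=4\E_IX_I$. For fixed $I$, the matrix $X_I$ has the law of the conditional expectation of $X'$ given $(\xi_{ks})_{s\in I}$ and $(\xi'_{kt})_{t\notin I}$. By Jensen's inequality, for every norm and every $u\ge1$,
\begin{equation}\label{eq:decouple}
\E\|X\|^u\le4^u\,\E\|X'\|^u .
\end{equation}

\emph{Operators.} Following \cite{heidary}, we regard random variables as multiplication operators. We work in $L^2(\xi,\xi')$, with norm $\|\cdot\|$. For a family $g=(g_j)$ of functions, $\|g\|^2=\sum_j\|g_j\|^2$.

Call $v=(k,s)$ a \emph{site}. Let $E_v$ average over $\xi_v$, and let $Q_v=I-E_v$. For sets $J$ of sites, the projections $P_J=\prod_{v\in J}Q_v\prod_{v\notin J}E_v$ are mutually orthogonal and sum to the identity. Primed operators are defined in the same way from $\xi'$ and $B^T$, and they commute with all unprimed ones. Let $\cH_p$ be the span of the ranges of $P_JP'_{J'}$ with $|J|,|J'|\le p$. Then $\sum_v\|Q_vg\|^2\le p\|g\|^2$ for $g\in\cH_p$, and multiplication by $X'_{ij}$ maps $\cH_t$ into $\cH_{t+1}$.

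Put $a_{vc}g=E_v(\xi_{vc}g)$, so that $a_{vc}^*g=\xi_{vc}E_vg$. As $\xi_v$ is centered, multiplication by $\xi_{vc}$ equals $a_{vc}^*+a_{vc}+Q_v\xi_{vc}Q_v$, and the last two terms add up to $\xi_{vc}Q_v$. Accordingly,
\[
L_{i\alpha}=D_{i\alpha}^*+D_{i\alpha}+K_{i\alpha},\qquad D_{i\alpha}=\frac1{\sqrt N}\sum_sA_{is}a_{ksc},\qquad K_{i\alpha}=\frac1{\sqrt N}\sum_sA_{is}Q_{ks}\xi_{ksc}Q_{ks}.
\]
The functions $\sqrt b\,\xi_{vc}$, $c\in[b]$, are centered and orthonormal, and $\sum_c\xi_{vc}^2=1$. Hence
\begin{equation}\label{eq:bessel}
\sum_c\|a_{vc}g\|^2\le\|Q_vg\|^2/b,\qquad\sum_c\|\xi_{vc}Q_vg\|^2=\|Q_vg\|^2 .
\end{equation}
Since $\|A\|_2=1$, summing over sites shows that for $g\in\cH_p$,
\begin{equation}\label{eq:grad}
\sum_{i,\alpha}\|D_{i\alpha}g\|^2\le\zeta^2\|g\|^2,\qquad\sum_{i,\alpha}\|F_{i\alpha}g\|^2\le\eta^2\|g\|^2\quad\text{for }F\in\{K,\,D+K\}.
\end{equation}
Two lemmas supply the remaining estimates. Like \eqref{eq:grad}, they also hold for the primed operators. The first is a discrete form of the energy identity for the Skorokhod integral \cite{nualart}.

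\begin{lemma}\label{lem:div}
For any functions $\phi_\mu$ indexed by $\mu=(v,c)$,
\begin{equation}\label{eq:div0}
\Big\|\sum_\mu a_\mu^*\phi_\mu\Big\|^2\le\frac1b\sum_\mu\|\phi_\mu\|^2+\sum_{\mu,\nu}\langle a_\nu\phi_\mu,a_\mu\phi_\nu\rangle .
\end{equation}
Consequently, for any $i$ and any functions $\psi_\alpha$,
\begin{equation}\label{eq:div}
\Big\|\sum_\alpha D_{i\alpha}^*\psi_\alpha\Big\|^2\le\frac{\|x_i\|^2}{d}\|\psi\|^2+\sum_{\alpha,\beta}\langle D_{i\beta}\psi_\alpha,D_{i\alpha}\psi_\beta\rangle\le\frac{\|x_i\|^2}{d}\|\psi\|^2+\sum_\beta\|D_{i\beta}\psi\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Operators at distinct sites commute. So the terms of \eqref{eq:div0} in which $\mu,\nu$ have distinct sites agree on the two sides. The terms at a single site $v$ contribute $\frac1b\sum_c\|E_v\phi_{vc}\|^2$ on the left. By Cauchy--Schwarz and \eqref{eq:bessel}, on the right they contribute at least
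\[
\frac1b\sum_c\|\phi_{vc}\|^2-\sum_{c,c'}\|a_{vc'}\phi_{vc}\|^2\ge\frac1b\sum_c\big(\|\phi_{vc}\|^2-\|Q_v\phi_{vc}\|^2\big)=\frac1b\sum_c\|E_v\phi_{vc}\|^2 .
\]
For \eqref{eq:div}, take $\phi_{ksc}=A_{is}\psi_{kc}/\sqrt N$, and then apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:mask}
Let $w_{ik}\in\{0,1\}$ satisfy $\sum_kw_{ik}\le N$ for all $i$, and write $w_{i\alpha}=w_{ik}$. For a family $F=(F_{i\alpha})$ of operators, let $[F]$ map $(\psi_\alpha)_\alpha$ to $(\sum_\alpha w_{i\alpha}F_{i\alpha}\psi_\alpha)_i$. On inputs from $\cH_{p-1}$, the maps $[D^*]$, $[D]$, $[K]$ and $[L]$ have norms at most $\Gamma_A$, $1+\zeta$, $\eta$ and $\chi_A$, respectively. The same holds for their adjoints.
\end{lemma}
\begin{proof}
All these maps and their adjoints send $\cH_{p-1}$ into $\cH_p$. By duality, it suffices to bound either the map or its adjoint on inputs from $\cH_p$.

For $[D^*]$, apply \eqref{eq:div} to $(w_{i\alpha}\psi_\alpha)_\alpha$, bound the weights by $1$, sum over $i$ and use \eqref{eq:grad}. The result is at most $(\|A\|_F^2/d+\zeta^2)\|\psi\|^2=\Gamma_A^2\|\psi\|^2$.

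For $[D]$ and $[K]$ we bound the adjoint at $f=(f_i)$. Put $\phi_{ks}=\sum_iw_{ik}A_{is}f_i$. Entry $(k,c)$ of $[D]^*f$ is $N^{-1/2}\sum_sa_{ksc}^*\phi_{ks}$. By \eqref{eq:div0}, Cauchy--Schwarz and $\|A\|_2=1$,
\[
\Big\|\sum_sa_{ksc}^*\phi_{ks}\Big\|^2\le\frac1b\sum_s\|\phi_{ks}\|^2+\sum_{s,t}\|a_{ktc}\phi_{ks}\|^2\le\sum_iw_{ik}\Big(\frac{\|f_i\|^2}b+\sum_t\|a_{ktc}f_i\|^2\Big).
\]
Summing over $(k,c)$ and using \eqref{eq:bessel} gives $\|[D]^*f\|^2\le(1+\zeta^2)\|f\|^2$.

Each $K_{i\alpha}$ commutes with each $P_J$. So we may assume that all $f_i$ lie in the range of one $P_J$ with $|J|\le p$. Let $J_k=\{s:(k,s)\in J\}$. Entry $(k,c)$ of $[K]^*f$ is then $N^{-1/2}P_J\sum_{s\in J_k}\xi_{ksc}\phi_{ks}$. The $\xi_{ks}$ are unit vectors, so pointwise
\[
\sum_c\Big(\sum_{s\in J_k}\xi_{ksc}\phi_{ks}\Big)^2\le|J_k|\sum_s\phi_{ks}^2\le|J_k|\sum_if_i^2 .
\]
Summing over $k$ gives $\|[K]^*f\|^2\le\eta^2\|f\|^2$. The bound for $[L]$ is the sum of the other three.
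\end{proof}

\begin{proof}[Proof of \eqref{eq:spec}]
Let $f=(f_i)$ and $g=(g_j)$ have entries in $\cH_{p-1}$. Split the operator $X'$ into $X_1+X_2+X_3$ according to
\[
L_{i\alpha}L'_{j\alpha}=D_{i\alpha}^*L'_{j\alpha}+(D+K)_{i\alpha}D'_{j\alpha}+(D+K)_{i\alpha}(D'+K')_{j\alpha}^* .
\]
Fix $i$, and form $[L']$ with the weights $(w_{ijk})_{j,k}$. Then $(X_1g)_i=\sum_\alpha D_{i\alpha}^*\psi_\alpha$, where $\psi=[L']^*g$. Since $D_{i\beta}\psi=[L']^*D_{i\beta}g$, inequality \eqref{eq:div} and Lemma~\ref{lem:mask} give
\[
\|(X_1g)_i\|^2\le\chi_B^2\Big(\frac{\|x_i\|^2}d\|g\|^2+\sum_\beta\|D_{i\beta}g\|^2\Big).
\]
The right side no longer involves the pattern. Summing over $i$ and using \eqref{eq:grad} gives $\|X_1g\|\le\Gamma_A\chi_B\|g\|$.

The adjoint of $X_2$ has the same form, with the roles of $A$ and $B$ exchanged and $[D+K]^*$ in place of $[L']^*$. So $\|X_2^*f\|\le\Gamma_B\chi_A\|f\|$. By Cauchy--Schwarz and \eqref{eq:grad},
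\[
|\langle f,X_3g\rangle|=\Big|\sum_{i,j,\alpha}w_{ij\alpha}\big\langle(D'+K')_{j\alpha}f_i,\,(D+K)_{i\alpha}g_j\big\rangle\Big|\le\eta^2\|f\|\|g\| .
\]
Hence $|\langle f,X'g\rangle|\le\Delta\|f\|\|g\|$, where $\Delta=\Gamma_A\chi_B+\Gamma_B\chi_A+\eta^2$. With $\Gamma=\sqrt{(r+p)/d}$, we have $\Delta\le2\Gamma+5\Gamma^2+2\eta^2$.

Let $W_t=\cdots X'X'^TX'$ be the alternating product with $t$ factors. Its entries lie in $\cH_t$. Applying the bilinear bound to corresponding columns of $W_t$ and $W_{t+1}$ gives $\E\|W_{t+1}\|_F^2\le\Delta^2\E\|W_t\|_F^2$ whenever $t+1\le p-1$. Also $\E\|W_1\|_F^2=\|A\|_F^2\|B\|_F^2/d\le r\Delta^2$. Therefore
\[
\E\|X'\|_2^{2(p-1)}\le\E\|W_{p-1}\|_F^2\le r\Delta^{2(p-1)} .
\]
By \eqref{eq:decouple} and Markov's inequality, $\Prob(\|X\|_2>12\Delta)\le r\,3^{-2(p-1)}\le r\exp(-p)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:frob}]
Let $g\in\cH_{p-1}$ be a single function with $\|g\|=1$. For families $F,F'$ of operators, write
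\[
\mathcal M(F,F')^2=\sum_{i,j}\Big\|\sum_\alpha w_{ij\alpha}F_{i\alpha}F'_{j\alpha}g\Big\|^2 .
\]
By the triangle inequality,
\[
\mathcal M(L,L')\le\mathcal M(D^*,L')+\mathcal M(D,L')+\mathcal M(K,D'^*)+\mathcal M(K,D'+K').
\]
For each fixed $i$, apply $[L']$ to $(D_{i\alpha}g)_\alpha$ and $[D'^*]$ to $(K_{i\alpha}g)_\alpha$. For each fixed $j$, apply $[K]$ to $((D'+K')_{j\alpha}g)_\alpha$. Lemma~\ref{lem:mask} and \eqref{eq:grad} then give
\[
\mathcal M(D,L')\le\chi_B\zeta,\qquad\mathcal M(K,D'^*)\le\Gamma_B\eta,\qquad\mathcal M(K,D'+K')\le\eta^2 .
\]
For the remaining term, use the first inequality in \eqref{eq:div} with $\psi_\alpha=w_{ij\alpha}L'_{j\alpha}g$. The $L'_{j\alpha}$ are self-adjoint and commute with each other and with the $D_{i\beta}$. So the double sum there equals $\|\sum_\alpha w_{ij\alpha}D_{i\alpha}L'_{j\alpha}g\|^2$, and
\[
\mathcal M(D^*,L')^2\le\sum_i\frac{\|x_i\|^2}d\sum_{j,\alpha}w_{ij\alpha}\|L'_{j\alpha}g\|^2+\mathcal M(D,L')^2 .
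\]
The one-term case of \eqref{eq:div} gives $\|D'^*_{j\alpha}g\|^2\le\|y_j\|^2/d+\|D'_{j\alpha}g\|^2$. Together with $\sum_\alpha w_{ij\alpha}=d$ and \eqref{eq:grad}, this bounds the inner sum by $(\|B\|_F+2\eta)^2$. Collecting terms, and using $\Gamma_B\le\|B\|_F/\sqrt d+\zeta$ and $\zeta\le\eta$, we obtain
\[
\mathcal M(L,L')\le\Delta_F:=\frac{\|A\|_F\|B\|_F+2\eta\|A\|_F+3\eta\|B\|_F}{\sqrt d}+2\zeta+8\eta^2 .
\]
In other words, $\E[\|X'\|_F^2\,g^2]\le\Delta_F^2\,\E g^2$ for all $g\in\cH_{p-1}$. Since $\|X'\|_F^{2t}$ is a sum of squares of elements of $\cH_t$, induction gives $\E\|X'\|_F^{2p}\le\Delta_F^{2p}$. By \eqref{eq:decouple} and Markov's inequality, $\Prob(\|X\|_F>12\Delta_F)\le\exp(-p)$.
\end{proof}

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}

Let $\|A\|_F=\|B\|_F=1$ and $h=\lfloor b/4\rfloor$. Apply Lemma~\ref{lem:compress} with $\delta=1/\sqrt d$, so that $n_0=48d$.

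Given $G\in\R^{m\times n_0}$, the Frequent Directions algorithm \cite{liberty} computes, deterministically and in time $O(mn_0h)$, a matrix $F$ with $h$ columns such that $\|GG^T-FF^T\|_2\le2\|G\|_F^2/h$. If $P$ projects onto the range of $F$, it follows that $\|(I-P)G\|_2^2\le2\|G\|_F^2/h$. Let $P$ and $P'$ be these projections for $A_0$ and $B_0^T$, and put
\[
\bar A=(I-P)A_0,\qquad\bar B=B_0(I-P'),\qquad H=PA_0B_0+\bar AB_0P' .
\]
Then $A_0B_0=H+\bar A\bar B$. The matrices $\bar A$, $\bar B$, and a factorization of $H$ with inner dimension $2h$, are computed in time $O((m+l)db)$.

The sketch uses $2h$ columns of every worker for $H/N$. The other $b-2h\ge b/2$ columns hold an OverSketch of $(\bar A,\bar B)$ with Count-sketches of width $b-2h$. The partitions are the balanced ones for $\bar A$ and $\bar B$. By Lemma~\ref{lem:partition}, except with probability $\theta/4$, both $\sum_i\|\bar A_i\|_2^2$ and $\sum_j\|\bar B_j\|_2^2$ are at most some $\tau\lesssim\Lambda/b$.

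Apply \eqref{eq:frob} with $p=\lceil\Lambda_e\rceil$ to every pair $(\bar A_i,\bar B_j)$ and every set $T$ of size $N$. All these bounds hold together except with probability $\theta/8$. Since $e\le N$, we have $\eta^2=p/N\lesssim\Lambda$. By Minkowski's inequality, every pattern satisfies
\[
\|AB-\hat C_{\cT}\|_F\lesssim\delta+\frac{(\sqrt6+\eta\sqrt\tau)^2}{\sqrt d}+(\eta+\eta^2)\tau\lesssim\frac1{\sqrt d}+\frac{\Lambda^2}b\le\frac2{\sqrt d},
\]
where the last step uses $b\ge N\Lambda^4$. The failure probabilities add up to less than $\theta$.

The final OverSketch costs $O((m+l)n_0M)$. Since $M\le b$ and $\Lambda^2\le b$, the whole sketch costs $O(\nnz\log(1/\theta)+(m+l)db)$. Finally, $(m+l)db\le2mld$, and the workers perform $O(mlz)=O(mld)$ operations. \qed

\end{document}
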